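# Cross validation and the $n^{3/4}$ limit on binning with direct and indirect observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ independent draws from an unknown distribution $G$ is seen directly with a fixed probability, and otherwise through a known kernel. Bickel and Ritov estimate $\int h\,dG$ by binning the indirect observations and maximizing the likelihood over distributions carried by the direct ones. They prove efficiency with $o(n^{1/5})$ bins, and ask whether the number of bins can be chosen by minimizing the jackknife variance. We show that this rule is efficient for every kernel and every $h\in L_2(G)$ under three conditions: the candidate partitions are nested, the finest loses no information in the limit, and all bins have probability at least $1/K_n$ with $K_n=o(n^{3/4})$. This order cannot be increased. In an explicit example the rule selects the finest partition and incurs a bias of exact order $(K_n/n)^2$. A second example shows that nesting cannot simply be dropped.

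# 1 Introduction

Let $U$ have an unknown distribution $G$. Given $U=u$, let $Y$ have a known distribution $Q(\cdot|u)$, and write $Q$ for the marginal distribution of $Y$. Let $\Delta$ be an independent Bernoulli variable with fixed mean $\lambda\in(0,1)$. An observation $X$ consists of $\Delta$ together with $U$ if $\Delta=1$, or $Y$ if $\Delta=0$. From independent copies $X_1,\dots,X_n$ we wish to estimate $\theta=\int h\,dG$, where $h\in L_2(G)$.

The model is due to Ibragimov and Has'minskii (1983). Vardi and Zhang (1992) and van der Vaart (1994) proved efficiency of nonparametric maximum likelihood for particular classes of kernels. Berrett (2024) treats related missing data models under smoothness conditions.

Bickel and Ritov (1993), hereafter BR, gave a construction for arbitrary kernels. Take a partition $\pi=\{\mathcal Y_1,\dots,\mathcal Y_J\}$ of the range of $Y$. Let $N_j$ count the indirect observations in $\mathcal Y_j$, and put $Q_j(u)=Q(\mathcal Y_j|u)$. Maximize

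$$\sum_{i:\Delta_i=1}\log p_i+\sum_jN_j\log\sum_{i:\Delta_i=1}p_iQ_j(U_i)\tag{1.1}$$

over probability vectors $p$, and set $\hat\theta_\pi=\sum\hat p_ih(U_i)$. We set $\hat\theta_\pi=0$ if there are no direct observations or (1.1) is identically $-\infty$. The efficiency theorem of BR assumes that $J=o(n^{1/5})$ and

$$\liminf_n\ \min_j\ J\,Q(\mathcal Y_j)>0.\tag{1.2}$$

In their section 3, BR propose choosing among partitions by cross validation, which here means minimizing the jackknife variance

$$\hat\sigma^2_\pi=(n-1)\sum_{i=1}^n\big(\hat\theta^{(i)}_\pi-\bar\theta_\pi\big)^2 .\tag{1.3}$$

The estimate $\hat\theta_\pi^{(i)}$ is computed without $X_i$, and $\bar\theta_\pi$ is the average of these $n$ values. BR leave open whether such a choice can respect (1.2) and perform well. They point to the success of a similar program for location and regression (Jin, 1992).

We answer this question and determine how fine the candidates may be. For nested partitions the rule is efficient up to $o(n^{3/4})$ bins of comparable probability. From order $n^{3/4}$ on it can fail, because $\hat\theta_\pi$ has a bias of order $(J/n)^2$ which (1.3) does not penalize. The same threshold is sharp for a single partition chosen in advance.

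We use the fact that $\hat\theta_\pi$ is an empirical likelihood estimate with $J$ constraints, in the sense of Qin and Lawless (1994). Three lines of earlier work are close to ours.

(i) For fixed $J$, Newey and Smith (2004) showed that the bias of order $n^{-1}$ of empirical likelihood does not grow with the number of constraints. Our Lemma 4.2 is a finite sample form of this cancellation, uniform in the dimension.

(ii) The results on growing numbers of constraints of Donald, Imbens and Newey (2003), Hjort, McKeague and Van Keilegom (2009) and Chen, Peng and Qin (2009) stay within $J=o(n^{1/2})$. For other estimating equations, Cattaneo, Jansson and Ma (2019) analyse the jackknife in dimension $O(n^{1/2})$, and Lin et al. (2024) reach about $n^{2/3}$ after a jackknife bias correction.

(iii) The connection between the jackknife and reverse martingales, on which our proof rests, goes back to Sen (1977).

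Section 2 states the results. Section 3 discusses their scope, and section 4 contains the proofs.

# 2 Main Results

Write $P$ for the distribution of $X$ and $P_k$ for the empirical distribution of $X_1,\dots,X_k$. Let $E_U$, $E_Y$ and $E_\pi$ denote conditional expectation given $U$, given $Y$, and given the bin of $\pi$ containing $Y$. Put

$$f_h=(\lambda I+(1-\lambda)E_UE_Y)^{-1}h,\qquad \Psi=\Delta f_h(U)+(1-\Delta)(E_Yf_h)(Y).$$

Then $\Psi-\theta$ is the efficient influence function and $\sigma^2=\operatorname{Var}\Psi$ is the information bound (BR, section 2). We call an estimate *efficient* if it equals $P_n\Psi+o_P(n^{-1/2})$. Define $\Psi_\pi$ and $\sigma_\pi^2$ in the same way, with $E_\pi$ in place of $E_Y$.

Let $\mathcal P_n$ be a nonrandom family of partitions, and let $\hat\pi$ minimize (1.3) over $\mathcal P_n$. Our conditions are as follows.

C1: $\mathcal P_n$ has at most $n$ members, and every bin of every member has $Q$ probability at least $1/K_n$.

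C2: $\min_{\pi\in\mathcal P_n}\sigma_\pi^2\to\sigma^2$.

C3: Either (a) $\mathcal P_n$ is totally ordered by refinement, or (b) $\mathcal P_n=\{\pi_1,\dots,\pi_{M_n}\}$, where $M_n\to\infty$ and the fixed sequence $\pi_1,\pi_2,\dots$ satisfies $(\sigma^2_{\pi_l}-\sigma^2)\log l\to0$.

If (1.2) holds uniformly over the candidates, $K_n$ can be taken of the order of the largest number of bins. No assumption is made on the kernel.

*Efficiency of cross validation*

**Theorem 1:** *Let $h\in L_2(G)$, and suppose C1 holds with $K_n=O(n^a)$ for some $a<4/5$. Then*

$$\max_{\pi\in\mathcal P_n}|\hat\theta_\pi-P_n\Psi_\pi|=O_P(K_n^2/n^2)+o_P(n^{-1/2}),\tag{2.1}$$

$$\max_{\pi\in\mathcal P_n}|\hat\sigma^2_\pi-\sigma^2_\pi|=o_P(1).\tag{2.2}$$

**Theorem 2:** *Let $h\in L_2(G)$, and suppose C1–C3 hold with $K_n=o(n^{3/4})$. Then $\hat\theta_{\hat\pi}$ is efficient, and $\hat\sigma^2_{\hat\pi}\to\sigma^2$ in probability.*

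Condition C1 involves the unknown $Q$. For real $Y$ we remove this dependence with a pilot sample, as BR do. Set aside the first $\lceil n/\log n\rceil$ observations, of which $\ell$, say, are indirect. For each power of two $J\le J_n$, cut the line at their order statistics of ranks $\lceil i\ell/J\rceil$, $0<i<J$. Compute the estimates and (1.3) from the remaining observations.

**Corollary 1:** *Suppose $Y$ is real with a continuous distribution function, $h\in L_2(G)$, $J_n\to\infty$ and $J_n=o(n^{3/4})$. Then the resulting estimate is efficient. With probability tending to 1, each of the $\hat J$ selected bins has probability at least $1/(2\hat J)$.*

*The order $n^{3/4}$ cannot be increased*

Let $U=(V,W)$ take values in $(0,1)\times\{-1,0,1\}$. The kernel is defined by $Y=SV$, where $S=W$ if $W\ne0$, and $S$ is an independent fair sign if $W=0$. Under $G$, let $V$ be uniform, and let $W$ be independent of $V$ with probabilities $1/4,1/2,1/4$. Then $Y$ is uniform on $(-1,1)$. With $\rho_i$ the Rademacher functions, take the bounded function

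$$h(v,w)=1(w=0)+g(v),\qquad g=\sum_{i\ge1}i^{-2}\rho_i .$$

Let $\mathcal P_n$ consist of the partitions of $(-1,1)$ into $2,4,8,\dots,J_n$ equal intervals, where $J_n\to\infty$ is a power of two. Conditions C1–C3 hold with $K_n=J_n$.

**Theorem 3:** *Suppose $J_n\le n/(\log n)^{16}$.*

(i) *In this example, cross validation selects the finest partition with probability tending to 1, and*

$$\hat\theta_{\hat\pi}=P_n\Psi+(\kappa+o_P(1))\frac{J_n^2}{n^2}+o_P(n^{-1/2}),\qquad \kappa=\frac{(1-\lambda)(2+\lambda)}{4\lambda(1+\lambda)^3}.\tag{2.3}$$

*Hence $\hat\theta_{\hat\pi}$ is efficient if and only if $J_n=o(n^{3/4})$.*

(ii) *Suppose also that $J_n/n^{3/4}\to\infty$. Keep $G$, $h$ and $\mathcal P_n$. There is a kernel with Lebesgue densities, depending on the sequence $(J_n)$ but not on $n$, for which $Y$ is still uniform and $n^{1/2}(\hat\theta_{\hat\pi}-\theta)\to\infty$ in probability.*

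At the top of the range in (i), the selected estimate converges only at a logarithmic rate. The average of $h$ over the direct observations alone has error $O_P(n^{-1/2})$.

*Partitions that are not nested*

Without nesting, the act of selection can cause bias even when every candidate has two bins. The next result shows that the rate in C3(b) is sharp.

**Theorem 4:** *There are a kernel, a distribution $G$, an indicator $h$, partitions $\pi_1,\pi_2,\dots$ and $M_n\to\infty$ with the following properties. Conditions C1 and C2 hold for $\mathcal P_n=\{\pi_1,\dots,\pi_{M_n}\}$ with $K_n=4$, and $\sigma_{\pi_l}^2-\sigma^2=O(1/\log l)$. Nevertheless, in probability,*

$$n^{1/2}(\hat\theta_{\hat\pi}-P_n\Psi)\to-(1-\lambda)\sqrt{(\log2)/\lambda}.$$

The proofs proceed in four steps.

1. We express $\hat\theta_\pi$ through empirical likelihood weights (Lemma 4.1).
2. We find an exact formula for the effect of deleting one observation. It shows that the jackknife estimate of bias is $O(K_n^2/n^2)$ for every well conditioned sample (Lemmas 4.2–4.4).
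3. We start from a very large sample and delete observations at random until $n$ remain. Step 2 bounds the drift and the fluctuation along the way. This gives Theorem 1, and a maximal inequality then gives Theorem 2.
4. We evaluate the drift in the example to prove Theorem 3 (Lemmas 4.5 and 4.6). A Gaussian limit calculation gives Theorem 4.

# 3 Extensions, open problems

*Other sample spaces*

Corollary 1 extends to any standard Borel range of $Y$. Adjoin an independent uniform variable to $Y$, and map the pair into the line by a Borel isomorphism. The result has a continuous distribution function, and $\Psi$ is unchanged.

*Empirical likelihood with many constraints*

After Lemma 4.1, the proof of Theorem 1 uses only the bounds (4.2) on the space of constraints. The theorem therefore holds for empirical likelihood estimates of a mean under any mean zero constraints satisfying those bounds, with at most $d$ functionals $L_j$.

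*What remains open*

Theorem 3 limits the estimate (1.1) and the rule (1.3). It is not a lower bound for all estimates, and particular smooth kernels may allow more bins. We do not know whether (2.1) holds for all kernels when $K_n$ exceeds $n^{4/5}$. We have not treated the linearized estimate of BR, uniformity over classes of functions $h$, or the case $\lambda\to0$.

# 4 Lemmas and proofs for section 2

We write $\|\cdot\|$ for the norm of $L_2(P)$, $|\cdot|$ for the Euclidean norm, and $\mathbb G_n=n^{1/2}(P_n-P)$. Constants $c,C>0$ depend only on $\lambda$ and $\int h^2dG$.

We use Bernstein's inequality in the following form (Pinelis, 1994). Let $M$ be a martingale in a Euclidean space, started at 0. Suppose its increments have norm at most $b$ and their conditional second moments sum to at most $v$. Then

$$P(\max|M|\ge t)\le2\exp\{-t^2/(2v+2bt)\}.\tag{4.1}$$

For $v\in L_2(Q)$ define

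$$Z_v=\frac{\Delta}{\lambda}(E_Uv)(U)-\frac{1-\Delta}{1-\lambda}v(Y),\qquad H=\frac\Delta\lambda h(U).$$

Then $PH=\theta$, $PZ_v=0$ and $Ev^2\le\|Z_v\|^2\le Ev^2/\{\lambda(1-\lambda)\}$.

Fix a partition $\pi$ whose bins have probability at least $1/K$. Let $\mathcal Z$ be the space of those $Z_v$ for which $v$ takes a constant value $v_j$ on each $\mathcal Y_j$. Put

$$L_j(Z_v)=\frac{v_j}{\lambda(1-\lambda)},\qquad \|s\|_*=\max_j|L_j(s)|,\qquad d=\frac K{\lambda^2(1-\lambda)^2}.$$

Then

$$\sup_x|s(x)|\le\|s\|_*\le\sqrt d\,\|s\|,\qquad s\in\mathcal Z.\tag{4.2}$$

Call a sample of size $k$ *balanced* if there is a $z\in\mathcal Z$ such that the weights $w_i=1/(1+z(X_i))$ are positive and $P_k(ws)=0$ for all $s\in\mathcal Z$. The weights are unique, since $z$ maximizes $P_k\log(1+z)$. Write $r=\Psi_\pi-\theta$.

**Lemma 4.1.** (a) *We have $\Psi_\pi=H-s^*$, where $s^*$ is the projection of $H$ on $\mathcal Z$. If $\pi'$ refines $\pi$, then $\|\Psi_\pi-\Psi_{\pi'}\|^2=\sigma_\pi^2-\sigma_{\pi'}^2$. With $v^*=(1-\lambda)E_Yf_h$,*

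$$\|\Psi_\pi-\Psi\|^2=\sigma^2_\pi-\sigma^2\le CE(v^*-E_\pi v^*)^2.\tag{4.3}$$

(b) *For a balanced sample, $\hat\theta_\pi=P_k(wH)=\theta+P_k(wr)$.*

**Proof.** The equation defining $f_h$ gives $\Psi=H-Z_{v^*}$. For every $v$,

$$P(\Psi Z_v)=E(f_hE_Uv)-E(vE_Yf_h)=0.$$

The same calculation applies to $\Psi_\pi$ when $v$ is constant on bins. Thus $\Psi_\pi$, $\Psi_{\pi'}$ and $\Psi$ are the residuals of $H$ on increasing subspaces. This gives the equalities in (a), and the bound $\|\Psi_\pi-\Psi\|\le\|Z_{v^*}-Z_{E_\pi v^*}\|$.

For (b), write $z=Z_v$. Taking $s=z$ gives $P_kw=1$. Taking $s=Z_1$ then shows that the numbers $p_i=w_i/(k\lambda)$, for $\Delta_i=1$, sum to 1. The constraint for the $j$th bin reads

$$\sum_ip_iQ_j(U_i)=\frac{N_j}{k(1-\lambda-v_j)}$$

if $N_j>0$. If $N_j=0$ it forces $Q_j(U_i)=0$ for all $i$. The derivative of (1.1) in $p_i$ is therefore

$$k\{\lambda+E_Uv(U_i)\}+k\sum_j(1-\lambda-v_j)Q_j(U_i)=k .$$

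By strict concavity, $p$ is the maximizer. Finally $H=\theta+r+s^*$ and $P_k(ws^*)=0$. $\square$

For a balanced sample, let $\Gamma$ be the orthogonal projection of $R^k$ on the space of vectors $(w_ls(X_l))_{l\le k}$, $s\in\mathcal Z$. Let $\mathbf 1$ be the vector of ones and $e_i$ the coordinate vectors. Note that $\Gamma\mathbf1=0$. The next lemma is deterministic, and its constants are absolute.

**Lemma 4.2.** *Suppose $\max_i\Gamma_{ii}\le\epsilon\le1/10$, and put $\phi(x)=x^2/(1-x)$. There are matrices $A$ and $T=\Gamma(I+A)$, with $A_{ii}=T_{ii}$ and $A_{li}=-\phi(T_{li})$ for $l\ne i$, which have the following properties.*

(a) *The sample without $X_i$ is balanced. Its weights are $w_l\omega_l$, $l\ne i$, where*

$$\omega=\mathbf1-(I-\Gamma)(I+A)e_i,\qquad\omega_i=0.\tag{4.4}$$

*They arise from a function $z^{(i)}\in\mathcal Z$ satisfying $w_l\,(z-z^{(i)})(X_l)=T_{li}$ for all $l$.*

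(b) *$|Te_i|\le2\sqrt\epsilon$, $|\Gamma Ae_i|\le10\epsilon^{3/2}$ and $\|A\|_{op}\le8\epsilon$.*

(c) *For every $l$,*

$$(A\mathbf1)_l=2(\Gamma A-\Gamma A\Gamma)_{ll}+O(\epsilon^3)=O(\epsilon^2).\tag{4.5}$$

**Proof.** Fix $i$, and consider the ball of vectors $t$ in the range of $\Gamma$ with $|t|\le2\sqrt\epsilon$. On this ball $|t_l|=|\Gamma e_l\cdot t|\le2\epsilon$. Let $a(t)$ have $i$th coordinate $t_i$ and other coordinates $-\phi(t_l)$. Since $0\le\phi(t_l)\le2t_l^2$,

$$|\Gamma a(t)|\le2\epsilon\sqrt\epsilon+4\epsilon|t|\le10\epsilon^{3/2}\le\sqrt\epsilon .$$

So $t\mapsto\Gamma(e_i+a(t))$ maps the ball into itself, and by Brouwer's theorem it has a fixed point $t$. Take $t$ and $a(t)$ as the $i$th columns of $T$ and $A$.

The vector in (4.4) equals $\mathbf1+t-e_i-a(t)$. Hence $\omega_i=0$ and $\omega_l=1/(1-t_l)$ for $l\neq i$. Choose $s\in\mathcal Z$ with $t_l=w_ls(X_l)$ for all $l$, and put $z^{(i)}=z-s$. Then $w_l\omega_l=1/(1+z^{(i)}(X_l))$ for $l\ne i$. The equation $\Gamma\omega=0$ is the balance condition. This proves (a).

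The vector $t$ is orthogonal to both $\omega$ and $\mathbf1$, so

$$0=\sum_{l\ne i}\frac{t_l}{1-t_l}=-t_i+\sum_{l\ne i}\phi(t_l).$$

Thus every column of $A$ has sum 0 and absolute sum at most $4\epsilon$. Write $\alpha=\|A\|_{op}$. Row $l$ of $T$ has norm at most $\sqrt\epsilon(1+\alpha)$, so row $l$ of $A$ has absolute sum at most $2\epsilon+2\epsilon(1+\alpha)^2$. The squared operator norm is at most the product of the largest absolute row and column sums. Hence $\alpha\le4\epsilon(1+\alpha)$, and (b) follows.

For (c), subtract the zero column sum from the row sum:

$$(A\mathbf1)_l=\sum_i\{\phi(T_{il})-\phi(T_{li})\}.\tag{4.6}$$

Put $\gamma=\Gamma e_l$. Column $l$ of $T$ is $x=\gamma+\Gamma Ae_l$, and row $l$ is $x'=\gamma+A^T\gamma$. Both are within $10\epsilon^{3/2}$ of $\gamma$, and $|\gamma|\le\sqrt\epsilon$. Replacing $\phi$ by the square changes (4.6) by at most $C\epsilon(|x|+|x'|)|x-x'|=O(\epsilon^3)$. Finally,

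$$|x|^2-|x'|^2=2\gamma\cdot(\Gamma Ae_l-A^T\gamma)+O(\epsilon^3),$$

and the inner product is $O(\epsilon^2)$. $\square$

From now on let $\delta=(\log n)^{-6}$, assume $K\le n/(\log n)^{16}$, and take $n$ large. Call a sample of size $k\ge n$ *good* if the following hold.

G1: $|P_ks^2-Ps^2|\le\delta\,Ps^2$ for all $s\in\mathcal Z$.

G2: $P_kH^2\le PH^2+1$, and $|P_k(rs)|\le\delta\|s\|$ for all $s\in\mathcal Z$.

G3: The sample is balanced, with $\|z\|_*\le\delta$.

Write $R=\hat\theta_\pi-P_k\Psi_\pi$. A superscript $(i)$ indicates that $X_i$ has been deleted, and a bar indicates an average over $i$.

**Lemma 4.3.** *For a good sample, all subsamples of size $k-1$ are balanced, and the following bounds hold.*

(a) *For each $j$, the numbers $x_i=L_j(z^{(i)}-z)$ satisfy*

$$\max_i|x_i|\le Cd/k,\qquad\sum_ix_i^2\le Cd/k,\qquad|\bar x|\le Cd^{5/2}/k^3.$$

(b) *The numbers $x_i=R^{(i)}-R$ satisfy*

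$$\sum_i(x_i-\bar x)^2\le C\delta^2/k,\qquad|\bar x|\le Cd^2/k^3.$$

(c) *If $k=n$, then $|\hat\sigma_\pi^2-\sigma_\pi^2|\le C\{\delta+|(P_n-P)H|+|(P_n-P)H^2|\}$.*

**Proof.** Identify functions with their vectors of sample values. By G1 and G3, $|ws|\ge c\sqrt k\|s\|$ on $\mathcal Z$. With (4.2) this gives $\Gamma_{ii}\le Cd/k$, so Lemma 4.2 applies with $\epsilon=Cd/k$. The function $z$ is unique by G1. So is $z^{(i)}$, because $\Gamma_{ii}<1$.

(a) Represent $L_j(s)$ as $a\cdot(ws)$, with $a$ in the range of $\Gamma$ and $|a|\le C\sqrt{d/k}$. Then $x_i=-a\cdot Te_i$. The first two bounds follow from Lemma 4.2(b). Since $\Gamma\mathbf1=0$, we have $\sum_ix_i=-a\cdot A\mathbf1$, and (4.5) gives the third.

(b) By G1 and G2, $|r|\le C\sqrt k$. By Lemma 4.1(b) and (4.4), the jackknife pseudovalues are

$$k\hat\theta_\pi-(k-1)\hat\theta_\pi^{(i)}=\theta+y_i,\qquad y=(I+A^T)(I-\Gamma)(wr).\tag{4.7}$$

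Conditions G1–G3 give $|wr-r|\le C\delta\sqrt k$ and

$$|\Gamma(wr)|=\sup_{s\ne0}\frac{k|P_k(w^2rs)|}{|ws|}\le C\delta\sqrt k.$$

Since $d/k\le\delta$, it follows that

$$|y-r|\le C\delta\sqrt k.\tag{4.8}$$

Now $(k-1)x_i=R-(y_i-r_i)$, so (4.8) gives the first bound. Also

$$(k-1)\bar x=\hat\theta_\pi-\theta-\bar y=-k^{-1}(A\mathbf1)\cdot(I-\Gamma)(wr),\tag{4.9}$$

and (4.5) gives the second.

(c) The criterion (1.3) is the sample variance of the $y_i$. By (4.8) it is within $C\delta$ of $P_nr^2-(P_nr)^2$. We have

$$P_nr^2=P_n(H-\theta)^2-2P_n(rs^*)-P_ns^{*2},\qquad\sigma_\pi^2=P(H-\theta)^2-Ps^{*2},$$

and $P_nr=(P_n-P)H+P_n\{(w-1)s^*\}$. Now apply G1–G3. $\square$

Let $\mathcal E_n$ be the event that $P_kH^2\le PH^2+1$ for all $k\ge n$. It does not depend on $\pi$, and its probability tends to 1 by the strong law.

**Lemma 4.4.** *The probability that $\mathcal E_n$ occurs and G1 or G2 fails for some $k\ge n$ is at most $C\exp(-c\log^2n)$.*

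**Proof.** Let $\xi$ be the vector formed by an orthonormal basis of $\mathcal Z$. By (4.2), $|\xi|^2\le d$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives

$$P\big(\|P_k\xi\xi^T-I\|_{op}>\delta\big)\le2d\exp\{-k\delta^2/(3d)\}.$$

This bounds the probability that G1 fails at $k$.

For G2 we must bound $|(P_k-P)(r\xi)|$, since $P(r\xi)=0$. Write $r=r'+r''$ with $r''=H1(|H|>\sqrt k)$. On $\mathcal E_n$,

$$|(P_k-P)(r''\xi)|\le\sqrt{d/k}\,(P_kH^2+PH^2)\le\delta/2.$$

The vector $r'\xi$ has norm at most $C\sqrt{kd}$ and second moment at most $Cd$. By (4.1), its contribution exceeds $\delta/2$ with probability at most $2\exp(-c\delta\sqrt{k/d})$. Now $\delta\sqrt{k/d}\ge c\sqrt{k/n}\,\log^2n$. Summing both bounds over $k\geq n$ completes the proof. $\square$

**Proof of Theorem 1.** Fix $n$ and $\pi\in\mathcal P_n$. Write $z_k,R_k$ for the values of $z,R$ computed from the first $k$ observations.

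We first find a starting point. On a small ball about 0 in $\mathcal Z$, the functions $P_N\log(1+s)$ converge uniformly to $P\log(1+s)$ as $N\to\infty$, almost surely. The limit has a strict maximum at 0. Hence large samples are balanced, $z_N\to0$, and $R_N=P_N\{(w-1)r\}\to0$. Choose $N>n$ so that, with probability at least $1-n^{-2}$, the sample of size $N$ is balanced and

$$\|z_N\|_*\le\delta/2,\qquad|R_N|\le1/n.\tag{4.10}$$

None of the bounds below depends on $N$.

Let $\mathcal F_k$ consist of the events determined by $X_1,\dots,X_N$ that are invariant under permutations of the first $k$ observations. These $\sigma$ fields increase as $k$ decreases. Given $\mathcal F_k$, the sample of size $k-1$ is obtained by deleting a uniformly chosen observation. Let $I_k$ indicate that the samples of sizes $k,\dots,N$ are all good. It is $\mathcal F_k$ measurable.

For each bin $j$ consider

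$$\sum_{k=l+1}^NI_k\,L_j(z_{k-1}-z_k),\qquad l=N,N-1,\dots,n,$$

where terms with $I_k=0$ are zero. Split this process into a martingale and a sum of conditional means. By Lemma 4.3(a), the conditional means have total absolute value at most

$$C\sum_{k>n}d^{5/2}/k^3\le Cd^{5/2}/n^2=o(\delta).$$

This is where $a<4/5$ is used. The martingale satisfies the hypotheses of (4.1) with $b$ and $v$ at most $Cd/n$. So, outside an event of probability $C\exp(-c\log^2n)$, the processes for all $j$ stay within $\delta/2$ of zero.

Suppose that this happens, that (4.10) holds, and that G1 and G2 hold for all $k\ge n$. Then $I_N=1$. If $I_{l+1}=1$ for some $l\ge n$, the sample of size $l$ is balanced by Lemma 4.3, and $\|z_l-z_N\|_*\le\delta/2$. Hence $I_l=1$. By induction, $I_n=1$.

Apply the same splitting to $\sum_{k=n+1}^NI_k(R_{k-1}-R_k)$, which equals $R_n-R_N$ when $I_n=1$. By Lemma 4.3(b), the conditional means total at most $Cd^2/n^2$. The martingale has $b\le C\delta/\sqrt n$ and $v\le C\delta^2/n$. By (4.1), outside a further event of probability $C\exp(-c\log^2n)$,

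$$|R_n|\le n^{-1}+Cd^2/n^2+n^{-1/2}\delta\log^2n.$$

Apart from the common event $\mathcal E_n^c$, the exceptional probability for each $\pi$ is $O(n^{-2})$. There are at most $n$ partitions, so (2.1) follows. On the same event the sample of size $n$ is good for every $\pi$, and Lemma 4.3(c) gives (2.2). $\square$

**Proof of Theorem 2.** By (2.2), C2 and $\sigma_\pi^2\ge\sigma^2$, both $\sigma_{\hat\pi}^2$ and $\hat\sigma^2_{\hat\pi}$ tend to $\sigma^2$ in probability. In view of (2.1), it remains to prove

$$\mathbb G_n(\Psi_{\hat\pi}-\Psi)=o_P(1).\tag{4.11}$$

Suppose C3(a) holds, and let $\pi^*$ be the finest partition. For $\pi,\pi'\in\mathcal P_n$, the difference $s=\Psi_\pi-\Psi_{\pi'}$ lies in the space $\mathcal Z$ belonging to $\pi^*$. By (4.2) and Lemma 4.1(a),

$$E(\mathbb G_ns)^4\le3\|s\|^4+n^{-1}Ps^4\le(3+d/n)(\sigma_\pi^2-\sigma_{\pi'}^2)^2 .$$

If the increments of a process are bounded in $L_4$ by a metric, its oscillation is bounded in $L_4$ by a constant times the integral of the fourth root of the packing numbers (van der Vaart and Wellner, 1996, Corollary 2.2.5). Using the metric $|\sigma_\pi^2-\sigma_{\pi'}^2|^{1/2}$, we get, for $\tau>0$,

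$$E\max_{\sigma^2_\pi\le\sigma^2_{\pi^*}+\tau}|\mathbb G_n(\Psi_\pi-\Psi_{\pi^*})|\le C\int_0^{\sqrt\tau}(1+\tau/u^2)^{1/4}du\le C\sqrt\tau.$$

For each $\tau$, the maximum includes $\hat\pi$ with probability tending to 1. Also $\mathbb G_n(\Psi_{\pi^*}-\Psi)=o_P(1)$ by C2 and (4.3). This proves (4.11).

Suppose C3(b) holds, and fix $t>0$ and $l_0\geq2$. For $l_0\le l\le M_n$, the function $\Psi_{\pi_l}-\Psi_{\pi_{M_n}}$ is bounded by $C\sqrt d$. Its variance is at most $\eta/\log l$, where $\eta\to0$ as $l_0\to\infty$. By (4.1),

$$P\Big(\max_{l_0\le l\le M_n}|\mathbb G_n(\Psi_{\pi_l}-\Psi_{\pi_{M_n}})|>t\Big)\le2\sum_{l\ge l_0}l^{-t^2/(4\eta)}+2n\,e^{-ct\sqrt{n/d}}.$$

This tends to 0 as first $n\to\infty$ and then $l_0\to\infty$. Moreover $\mathbb G_n(\Psi_{\pi_{M_n}}-\Psi)=o_P(1)$. An index $l<l_0$ either has $\Psi_{\pi_l}=\Psi$ or is selected with probability tending to 0. Again (4.11) follows. $\square$

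**Proof of Corollary 1.** The pilot partitions are nested. The probability of a bin is a sum of $\ell/J+O(1)$ uniform spacings, and $\ell/J_n\ge n^{1/5}$ with probability tending to 1. Binomial tail bounds show that, with probability tending to 1, every bin of every candidate has probability between $1/(2J)$ and $2/J$.

Take any sequence of pilot outcomes with this property. Then C1 holds with $K_n=2J_n$. After the probability integral transformation, the finest partition consists of intervals whose lengths tend to 0. Approximating $v^*$ by continuous functions in (4.3) gives C2. Theorem 2 therefore applies conditionally on the pilot sample. Omitting $o(n)$ observations changes $P_n\Psi$ by $o_P(n^{-1/2})$. $\square$

We turn to the example of Theorem 3. First ignore $V$, and use the two bins $S=\pm1$. An observation then has five possible values. Let $t_k\in[0,1]$ be the estimate of $G(W=0)$ from $k$ such observations. Put

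$$r_0=\frac\Delta\lambda\{1(W=0)-\tfrac12\},\qquad D_k=t_k-\tfrac12-P_kr_0 .$$

**Lemma 4.5.** *$ED_k^2=O(k^{-2})$ and $ED_k=(4\kappa+o(1))k^{-2}$.*

**Proof.** An orthonormal basis $\xi=(\xi_1,\xi_2)$ of $\mathcal Z$ is

$$\xi_1=\frac{\Delta-\lambda}{\sqrt{\lambda(1-\lambda)}},\qquad\xi_2=\sqrt{\frac{2\lambda(1-\lambda)}{1+\lambda}}\Big\{\frac{\Delta W}\lambda-\frac{(1-\Delta)S}{1-\lambda}\Big\}.$$

The function $r_0$ is orthogonal to both. It differs from $\Delta1(W=0)/\lambda-\frac12$ by a multiple of $\xi_1$, so it is the residual $r$ of this problem.

By the implicit function theorem, the sample is balanced when the five empirical frequencies are near their expectations. There $z$ is a smooth function of the frequencies, vanishing at their expectations. The smooth function $D_k=P_k\{(w-1)r_0\}$ vanishes at that point together with its gradient. Since $D_k$ is bounded, the first claim follows.

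For the second, restrict to the event that all frequencies are within $k^{-1/3}$ of their expectations. Its complement has probability smaller than any power of $k$. Uniformly on this event,

$$k\Gamma_{li}=\xi(X_l)\cdot\xi(X_i)+o(1),\qquad\{(I-\Gamma)(wr_0)\}_l=r_0(X_l)+o(1).$$

Lemma 4.2(b) gives $T_{li}-\Gamma_{li}=\Gamma e_l\cdot\Gamma Ae_i=O(k^{-2})$. Hence $A_{ll}=\Gamma_{ll}+O(k^{-2})$, and $A_{li}=-\Gamma_{li}^2+O(k^{-3})$ for $l\neq i$. Substituting in (4.5) gives $k^2(A\mathbf1)_l=2F(\xi(X_l))+o(1)$, where

$$F(x)=|x|^4-E(x\cdot\xi)^3-E\{(x\cdot\xi)^2|\xi|^2\}+E\{(x\cdot\xi)(x\cdot\xi')(\xi\cdot\xi')^2\}$$

and $\xi'$ is an independent copy of $\xi$. By (4.9) and exchangeability,

$$ED_{k-1}-ED_k=\{-2E[r_0F(\xi)]+o(1)\}k^{-3}.$$

Since $ED_k\to0$, summation gives $k^2ED_k\to-E[r_0F(\xi)]$.

It remains to evaluate this constant. A direct observation has $\xi=(a,0)$ if $W=0$, and $\xi=(a,\pm b)$ otherwise, where $a,b>0$ and

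$$a^2=\frac{1-\lambda}\lambda,\qquad b^2=\frac{2(1-\lambda)}{\lambda(1+\lambda)}.$$

An indirect observation has $\xi=(-1/a,\pm b/a^2)$. Put $\beta=E[(1-\Delta)\xi_2^2]=2\lambda/(1+\lambda)$. Then

$$\mu\equiv E\xi_1\xi_2^2=(1-\beta)a-\beta/a,\qquad E\xi_2^2|\xi|^2=(1-\beta)(a^2+b^2)+\beta(a^{-2}+b^2a^{-4}).$$

Moments that are odd in $\xi_2$ vanish. Therefore

$$F(a,\pm b)-F(a,0)=b^2\{2a^2+b^2-3a\mu-E\xi_2^2|\xi|^2+2\mu^2\}=b^2\,\frac{2(2+\lambda)}{(1+\lambda)^2}.$$

Finally, $-E[r_0F(\xi)]=\frac14\{F(a,b)-F(a,0)\}=4\kappa$. $\square$

Now divide $(0,1)$ into intervals $B$, called blocks, of lengths $|B|\ge2(\log n)^{16}/n$. Take the sets $B$ and $-B$ as the bins of $\pi$. Let $\bar g$ be the blockwise average of $g$.

**Lemma 4.6.** *For such partitions,*

$$\Psi_\pi=\tfrac12+r_0+\bar g(V)+\frac\Delta\lambda(g-\bar g)(V),\qquad\sigma_\pi^2=\frac1{4\lambda}+Eg^2+\frac{1-\lambda}\lambda E(g-\bar g)^2.\tag{4.12}$$

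*Uniformly over any $n$ of them, $\hat\sigma_\pi^2-\sigma_\pi^2=O_P(\delta)$. Along any sequence of them,*

$$\hat\theta_\pi=P_n\Psi_\pi+\frac{4\kappa+o_P(1)}{n^2}\sum_B\frac1{|B|}+o_P(n^{-1/2}).\tag{4.13}$$

**Proof.** The space $\mathcal Z$ is spanned by the functions $1(V\in B)\xi_1$ and $1(V\in B)\xi_2$. The function displayed in (4.12) is orthogonal to these. It differs from $H$ by $(\Delta/\lambda-1)(\frac12+\bar g)\in\mathcal Z$. Thus (4.12) follows from Lemma 4.1(a).

In each block, each of the five types of observation has expected count at least $c(\log n)^{16}$. With probability tending to 1, all these counts, in all the partitions, have relative error at most $(\log n)^{-7}$. The balance equations separate over the blocks, and in each block they are those of Lemma 4.5. Hence G3 holds for all the partitions. Since $h$ is bounded, Lemmas 4.4 and 4.3(c) give the claim about $\hat\sigma_\pi^2$.

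Let $n_B$ be the number of observations in block $B$. The fitted distribution gives this block mass $n_B/n$. The contribution of $1(W=0)$ to $\hat\theta_\pi-P_n\Psi_\pi$ is therefore $\sum_B(n_B/n)D_B$. Given the $n_B$, the $D_B$ are independent and distributed as $D_{n_B}$. By Lemma 4.5 the sum has conditional mean

$$(4\kappa+o(1))\sum_B\frac1{n\,n_B}$$

and conditional variance at most $C\sum_Bn^{-2}=o(n^{-1})$. Since $n_B/(n|B|)\to1$ uniformly, in probability, this gives the middle term of (4.13).

The contribution of $g$ is $P_n\{(w-1)\Delta(g-\bar g)/\lambda\}$. The weights depend only on the blocks and types of the observations. Given these, the $V_i$ are independent and uniform in their blocks. On G3 the contribution thus has conditional mean 0 and conditional variance $O(\delta^2/n)$. $\square$

**Proof of Theorem 3.** (i) The partition into $2^{j+1}$ bins has $2^j$ blocks of equal length. By (4.12), passing from level $j-1$ to level $j$ lowers $\sigma_\pi^2$ by $(\lambda^{-1}-1)j^{-4}$. Write $J_n=2^{j_n+1}$. The finest partition has a variance smaller than all the others by at least $c(\log n)^{-4}$. This is of larger order than $\delta$, so by Lemma 4.6 it is selected with probability tending to 1. For this partition $\sum_B|B|^{-1}=J_n^2/4$, and $\|\Psi_\pi-\Psi\|\to0$ by (4.3). Thus (4.13) becomes (2.3).

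(ii) Take integers $1\le m_1<m_2<\cdots$, and put $m(v)=m_i$ on $[2^{-i},2^{1-i})$. Given $U$, draw $V'$, independently of $S$, uniformly from the dyadic interval of length $2^{-m(V)}$ containing $V$. Set $Y=SV'$. This kernel has Lebesgue densities, and $Y$ is uniform on $(-1,1)$.

The numbers $\nu_j=P(m(V)\ge j)$ can be made to decrease to 0 as slowly as we wish. Choose the $m_i$ so that $\nu_j\ge1/j$ for large $j$, and

$$\nu_{j_n}J_n^2/n^{3/2}\to\infty.$$

At level $j$, take as blocks the dyadic intervals of length $2^{-\min(j,m(v))}$. Bins of the same sign inside one block have the same conditional probability given $U$. Merging them changes (1.1) only by a constant, for the full sample and for every subsample. Also $V'$ and $V$ lie in the same block. The estimates and criteria are therefore exactly those of Lemma 4.6 for these blocks.

The decrease in $\sigma_\pi^2$ at level $j$ is now $(\lambda^{-1}-1)\nu_jj^{-4}$. At $j=j_n$ this is at least $c(\log n)^{-5}$, so the finest partition is again selected with probability tending to 1. For it, $\sum_B|B|^{-1}\ge\nu_{j_n}J_n^2/4$. The conclusion follows from (4.13). $\square$

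**Proof of Theorem 4.** Let $Y=U=(W,\eta_1,\eta_2,\dots)$ have independent coordinates, with $W$ Bernoulli$(1/2)$ and the $\eta_l$ uniform on $(0,1)$. Let $h=W$. For $2^i\le l<2^{i+1}$, $i\ge0$, put $a=1/(i+2)$, and let $\pi_l$ be generated by the event $\{W=1,\ \eta_l>a\}$. Both bins have probability at least $1/4$.

With $\mu_l=E_{\pi_l}W$, Lemma 4.1(a) gives

$$r_l\equiv\Psi_{\pi_l}-\theta=\mu_l-\tfrac12+\frac\Delta\lambda(W-\mu_l),\qquad\sigma_{\pi_l}^2-\sigma^2=\frac{1-\lambda}\lambda\cdot\frac a{2(1+a)}.$$

The last quantity is $O(1/\log l)$ and decreases with $i$.

First fix $i$, use the candidates $l<2^{i+1}$, and let $n\to\infty$. The selected index lies in $[2^i,2^{i+1})$ with probability tending to 1. For a fixed partition, the balance equation gives $z=\xi\cdot P_n\xi+O_P(n^{-1})$, where $\xi$ is an orthonormal basis of $\mathcal Z$. In (4.7) we then have $\|A\|_{op}=O_P(n^{-1})$, $|\Gamma(wr_l)|=O_P(1)$ and $\bar y=O_P(n^{-1/2})$. Hence

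$$\hat\sigma_{\pi_l}^2=P_n(w^2r_l^2)+O_P(n^{-1})=P_n\psi_l+O_P(n^{-1}),$$

where

$$\psi_l=r_l^2-2\xi\cdot P(r_l^2\xi)=r_l^2-2\lambda^{-2}(\Delta-\lambda)\mu_l(1-\mu_l).$$

The last term of $\psi_l$ is uniformly $O(a)$.

Given $(W,\Delta)$, the pairs $(r_l,\psi_l)$, $2^i\le l<2^{i+1}$, are independent and identically distributed. They are constant if $W=0$. If $W=1$, they take two values. The less likely value has probability $a$ and differs from the other by

$$\Big(\frac\Delta\lambda-1,\ \frac\Delta\lambda\Big(\frac\Delta\lambda-1\Big)\Big)+O(a).$$

By the central limit theorem, the pairs $(\mathbb G_n(\Psi_{\pi_l}-\Psi),\mathbb G_n\psi_l)$ converge jointly in law to $(\zeta_0+\zeta_l,\ \chi_0+\chi_l)$. Here the centred Gaussian pairs $(\zeta_l,\chi_l)$ are identically distributed, and independent of each other and of the centred Gaussian pair $(\zeta_0,\chi_0)$. As $i\to\infty$, the variances of $\zeta_0$ and $\zeta_l$ are $O(a)$, while

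$$\operatorname{Var}\chi_l\sim\frac{a(1-\lambda)^2}{2\lambda^3},\qquad\operatorname{Cov}(\zeta_l,\chi_l)\sim\frac{a(1-\lambda)^2}{2\lambda^2}.$$

In the limit, cross validation selects the index $\hat l$ minimizing $\chi_l$, which is almost surely unique for large $i$. By Theorem 1, $n^{1/2}(\hat\theta_{\hat\pi}-P_n\Psi)$ converges in law to $\zeta_0+\zeta_{\hat l}$.

Now let $i\to\infty$. The minimum of $2^i$ independent standard normal variables is $-(1+o_P(1))\sqrt{2i\log2}$. Hence $\chi_{\hat l}\to-(1-\lambda)\sqrt{(\log2)/\lambda^3}$ in probability. The regression coefficient of $\zeta_l$ on $\chi_l$ tends to $\lambda$. The regression residuals are independent of $\hat l$ and have variance $O(a)$. Therefore $\zeta_0+\zeta_{\hat l}\to-(1-\lambda)\sqrt{(\log2)/\lambda}$ in probability. The theorem follows on taking $M_n=2^{i_n+1}-1$, with $i_n\to\infty$ sufficiently slowly. $\square$
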